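# Nonparametric change point detection under arbitrary stationary dependence, from independent replicates

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $n$ independent copies of a real time series of length $T$ that is stationary between unknown change points. Its marginal distributions and temporal dependence are otherwise arbitrary. Call a procedure honest at level $\alpha$ if, under every such law, with probability at least $1-\alpha$ each interval it reports contains a change point.

We determine what honesty costs on the benchmark of temporally independent data with Kolmogorov–Smirnov jumps at least $\kappa$ and spacing at least $\delta$. Let $\alpha\le1/10$ and $\kappa\le1/2$, and let $\delta$ lie between an absolute constant and $T/3$. For $n=1$, no honest procedure finds all change points with probability $1-\alpha$. For $n\ge2$, the threshold for doing so is, up to absolute constants,
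$$
n\delta\kappa^2\asymp\alpha^{-1/(n-1)}\log\frac{T}{\delta\alpha}.
$$
At a fixed level, two replicates therefore give the rate of the independent model together with validity under every stationary dependence. A second honest procedure adapts to the unknown noise level of dependent data.

Finally, fix $n\ge2$ and suppose the series consists of a fixed but unknown number of stationary ergodic segments, possibly dependent on each other. This number can be estimated consistently, for all choices of the segment laws, if and only if $\liminf\delta/T^{1/n}>0$. From one series the task is known to be impossible.

## 1 Introduction

Madrid Padilla, Yu, Wang and Rinaldo (2019) showed that univariate change point analysis needs no assumption on the form of the distributions. They allow about $n$ observations at each time and measure jumps in Kolmogorov–Smirnov (KS) distance. Their nonparametric wild binary segmentation (NWBS) is consistent once $n\delta\kappa^2\gtrsim\log(nT)$, and they identify $n\delta\kappa^2$ as the quantity that governs the problem. Later work refined the logarithmic factors in change point problems and the algorithms (Verzelen et al., 2023; Pilliat et al., 2023; Anastasiou and Fryzlewicz, 2025). Hore and Ramdas (2026) gave finite-sample lower confidence bounds on the number of changes when segments are exchangeable.

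All of these results rest on independence or exchangeability in time. Ordered data seldom have this property, and a persistent stationary series can show level shifts that look exactly like change points. Methods for dependent data assume quantitative weak dependence or a functional limit theorem (Dette et al., 2020; Cho and Kirch, 2022; Zhao et al., 2022; Cai et al., 2026). With ergodicity alone, Khaleghi and Ryabko (2016) locate a *known* number of changes. They note that, by a theorem of Ryabko (2010), the number itself cannot be estimated.

We show that having several observations per time point, the distinctive feature of the model of Madrid Padilla et al., removes this obstacle. Regard the observations as $n$ independent series and allow any stationary dependence within each. A stationary series can imitate a change, but it cannot favor a particular time for doing so. Hence independent series rarely imitate a change at the same moment, whereas a real change appears in all of them at once. Accurate localization thus becomes evidence that a change exists. We determine how strong this evidence is.

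### Problem formulation

Intervals $(u,v]$ are sets of integers, and $\|\cdot\|$ is the supremum norm on $\mathbb R$.

**Assumption 1 (Model).** The series $(Y_{t,i})_{t=1}^T$, $i=1,\dots,n$, are independent, with a common law $P$ on $\mathbb R^T$.

An interval is *stationary* if the restriction of one series to it is distributed as a stretch of a strictly stationary process indexed by $\mathbb Z$. A *segmentation* is a sequence $0=\eta_0<\dots<\eta_{K+1}=T$ for which every $(\eta_k,\eta_{k+1}]$ is stationary. Different segments may be dependent. Every $P$ has a segmentation, because single time points are stationary. Let $K(P)$ be the smallest possible $K$.

We say that $(u,v]$ *contains* the change point $\eta_k$ if $u<\eta_k<v$. With $F_t$ the distribution function of $Y_{t,1}$, put
$$
\kappa_k=\|F_{\eta_k}-F_{\eta_k+1}\|,\qquad \delta_k=\min\{\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k\}.
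$$

**Definition 1 (Honesty).** A procedure that reports disjoint intervals $I_1,\dots,I_{\widehat K}$ is *$\alpha$-honest* if, for every $P$, it reports a stationary interval with probability at most $\alpha$.

With probability at least $1-\alpha$, each reported interval then contains a change point of every segmentation, so $\widehat K\le K(P)$. This type of guarantee follows Frick et al. (2014) and Fryzlewicz (2024). Here it must hold for all laws on $\mathbb R^T$.

We measure efficiency on the model of Madrid Padilla et al., with $n$ observations at every time.

**Definition 2 (Benchmark).** For $\kappa>0$ and an integer $\delta\ge1$, let $\mathcal P(\kappa,\delta)$ be the set of laws with independent coordinates that have a segmentation with all $\kappa_k\ge\kappa$ and all segment lengths at least $\delta$.

For these laws $K=K(P)$. Throughout, $0<\alpha\le1/10$, and for $n\ge2$ we write
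$$
q=\alpha^{-1/(n-1)}.
$$

### Summary of results

- **The price of honesty.** For $n\ge2$, one honest procedure, whose only input is $\alpha$, finds all change points on $\mathcal P(\kappa,\delta)$ when $\delta\gtrsim1$ and $n\delta\kappa^2\gtrsim q\log(T/(\delta\alpha))$. Its localization errors are of order $\log(K/\alpha)/(n\kappa_k^2)$ (Theorem 2). For $\kappa\le1/2$ and $\delta\le T/3$, the signal condition is necessary, and so is $n\ge2$ (Theorem 3).

- **Power under dependence.** A simpler honest procedure uses the disagreement between replicates as its threshold. Under any dependence, its power is controlled by the realized noise level, which it does not need to know (Theorem 1 and Corollary 1).

- **Counting under ergodicity alone.** For fixed $n\ge2$ and a fixed number of ergodic segments, consistent estimation of $K$ is possible exactly when $\liminf\delta/T^{1/n}>0$ (Theorem 4).

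The minimax statement concerns power on the independent benchmark, subject to validity under all laws. We do not claim minimax rates over classes of dependent alternatives. Constants are not optimized, and we report no simulations.

### Outline

Section 2 describes the two honest procedures. Section 3 gives their guarantees, the two phase transitions and comparisons with earlier work. Proofs are in the appendices.

## 2 Methodology

The procedures look for two patterns that a stationary sequence cannot often show at a prescribed time.

**Definition 3.** Let $(X_t)$ be a real sequence with partial sums $S_t$, so that $S_t-S_{t-1}=X_t$.

- Time $t$ is an *$h$-peak* if $S_t>S_u$ for $t-h\le u<t$ and $S_t\ge S_u$ for $t<u\le t+h$. This depends only on the terms indexed by $(t-h,t+h]$.
- Time $t$ is an *$R$-step* if $X_{t-R},\dots,X_{t-1}>0$ and $X_{t+1},\dots,X_{t+R}<0$.

**Lemma 1.** *For a stationary sequence, a given time is an $h$-peak with probability at most $1/(h+1)$. It is an $R$-step with probability at most $1/R$.*

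The counting argument behind this lemma is known. See Harris (2020, Theorem 2) and, in continuous time, Samorodnitsky and Shen (2013).

To *prune* a family of intervals, scan it from shortest to longest and keep each interval that is disjoint from those already kept. All ties are broken by a fixed rule. Write $B_{r,j}=((j-1)r,jr]$ for the blocks of length $r$ inside $(0,T]$. A block length is *dyadic* if it lies in $\{1,2,4,\dots\}$ and is at most $T$.

**Algorithm 1 (Agreement thresholding).**

INPUT: $\alpha$, an integer $2\le m\le n$, a nonempty set $\mathcal R$ of block lengths, and weights $w:\mathcal R\to(0,\infty)$.

1. Form $m$ disjoint groups of $g=\lfloor n/m\rfloor$ series. Let $\widehat F^a_{r,j}$ be the empirical distribution function of group $a$ on $B_{r,j}$. Set $R=\lceil\alpha^{-1/(m-1)}\rceil$.
2. Compute the threshold
$$
\hat\tau=\max_{r\in\mathcal R}\max_{j,a}\ \|\widehat F^a_{r,j}-\widehat F^1_{r,j}\|/w(r).
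$$
3. For $r\in\mathcal R$ and each $I_{r,j}=((j-R-1)r,(j+R)r]\subset(0,T]$, compute
$$
D_{r,j}=\max_{z\in\mathbb R,\ \sigma=\pm1}\Big\{\min_{j-R\le l<j}\sigma\widehat F^1_{r,l}(z)-\max_{j<l\le j+R}\sigma\widehat F^1_{r,l}(z)\Big\}.
$$
4. Flag $I_{r,j}$ if $D_{r,j}>2\hat\tau w(r)$.

OUTPUT: the pruned family of flagged intervals.

The number $R$ does not depend on how many intervals are examined. If any stationary interval is flagged, then so is the stationary interval that looks strongest in group 1. Only that one interval has to be controlled.

The second procedure uses a few series to propose changes. It accepts a proposal when the remaining series place the change at nearly the same time.

**Algorithm 2 (Proposal and coincidence).**

INPUT: $\alpha$. Set
$$
s=\max\Big\{1,\Big\lfloor\frac n{2q}\Big\rfloor\Big\},\qquad m=\min\{n-s,\lceil\log(1/\alpha)\rceil\},\qquad g=\Big\lfloor\frac{n-s}m\Big\rfloor,
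$$
and $\lambda_r^2=3\log(T/(r\alpha))/(sr)$.

1. Let $\widehat F_{r,j}$ be the empirical distribution function of the first $s$ series on $B_{r,j}$. For dyadic $r$, call the window $W=B_{r,j-2}\cup\dots\cup B_{r,j+2}$ *significant* if $\|\widehat F_{r,j-1}-\widehat F_{r,j+1}\|>10\lambda_r$. Prune the significant windows.
2. For each kept window, choose $z\in\mathbb R$ and $\sigma=\pm1$ to maximize $\sigma\{\widehat F_{r,j-2}(z)-\widehat F_{r,j+2}(z)\}$. Define
$$
f(y)=\sigma\Big(\mathbf 1\{y\le z\}-\tfrac12\widehat F_{r,j-2}(z)-\tfrac12\widehat F_{r,j+2}(z)\Big),
$$
$$
c=jr,\qquad\epsilon=\lceil rs/n\rceil,\qquad h=\lceil600q\epsilon\rceil,\qquad I=(c-3h,c+3h].
$$
3. Form disjoint groups $G_1,\dots,G_m$ of $g$ series each from the remaining series. Treat the windows in the order in which they were kept.
   - If $I\not\subset(0,T]$, stop.
   - Put $X^a_t=\sum_{i\in G_a}f(Y_{t,i})$. Let $d_a(t)$ be the smaller of $h$ and the distance from $t$ to the set of $h$-peaks of $X^a$ in $[c-2h,c+2h]$. Let $\bar d=m^{-1}\sum_ad_a$.
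   - If $\min_{t\in W}\bar d(t)>\epsilon$, stop. Otherwise accept $I$, and let $\hat\eta$ maximize the partial sums of $\sum_aX^a$ over $W$.

OUTPUT: the pruned family of accepted intervals, with their points $\hat\eta$.

## 3 Theory

### 3.1 Guarantees for the two procedures

For Algorithm 1, define the realized noise level
$$
\omega=\max_{r\in\mathcal R}\max_{j,a}\ \|\widehat F^a_{r,j}-\mathbb E\widehat F^a_{r,j}\|/w(r).
$$

**Theorem 1.** *Let Assumption 1 hold with $n\ge2$, and fix any segmentation. With probability at least $1-\alpha$, Algorithm 1 flags no stationary interval, so it is $\alpha$-honest. On this event the following holds for every $k$ and every $r\in\mathcal R$. If*
$$
\kappa_k>6\,\omega\,w(r)\qquad\text{and}\qquad\delta_k\ge2(2R+1)r,\tag{1}
$$
*then some reported interval of length at most $(2R+1)r$ contains $\eta_k$ and no other change point. If every $k$ satisfies (1) for some $r$, then $\widehat K=K$.*

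The next theorem is the upper half of our main result.

**Theorem 2.** *Let Assumption 1 hold with $n\ge2$.*

*(i) Algorithm 2 is $\alpha$-honest.*

*(ii) There is an absolute constant $C_0$ with the following property. Suppose that $P\in\mathcal P(\kappa,\delta)$, that $\delta\ge C_0$, and that*
$$
n\delta\kappa^2\ge C_0\,q\log\frac T{\delta\alpha}.\tag{2}
$$
*Then, with probability at least $1-\alpha$, we have $\widehat K=K$, and for every $k$ the $k$th interval from the left contains $\eta_k$ and satisfies*
$$
|I_k|\le C_0\,q\Big(1+\frac{\log(T/\alpha)}{n\kappa_k^2}\Big),\qquad|\hat\eta_k-\eta_k|\le\frac{64\log(K/\alpha)}{n\kappa_k^2}.
$$

The factor $q$ affects detection and the length of the intervals. It does not affect the point estimates.

### 3.2 Phase transition and minimax optimality

The factor $q$ cannot be removed, even if the only goal is to avoid overcounting.

**Theorem 3.** *Let $\kappa\le1/2$ and $\delta\le T/3$. There is an absolute constant $c_0>0$ such that the following statements hold, also for randomized procedures.*

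*(i) Suppose that $\widehat K\le K(P)$ with probability at least $1-\alpha$ for every $P$, and that $\widehat K\ge K(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal P(\kappa,\delta)$. Then $n\ge2$ and*
$$
n\delta\kappa^2\ge c_0\,q\log\frac T{\delta\alpha}.
$$

*(ii) Let $d\le(T-2\delta)/3$ be a positive integer. Suppose that, for every $P\in\mathcal P(\kappa,\delta)$ with one change point, an $\alpha$-honest procedure reports with probability at least $1-\alpha$ an interval of length at most $d$ containing it. Then $n\ge2$ and $d\ge c_0\,q\log(1/\alpha)/(n\kappa^2)$.*

Theorems 2 and 3(i) match up to absolute constants, simultaneously in $n$, $T$, $\delta$, $\kappa$ and $\alpha$. In their common range they have three consequences.

- At a fixed level, honesty costs a constant factor as soon as $n\ge2$. For $\alpha=0.05$, the factor $q$ is $20$ for two series, about $4.5$ for three and about $2.1$ for five. It is at most $e$ once $n\ge1+\log(1/\alpha)$.
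- If $n\delta\kappa^2/\log(T/\delta)\to\infty$, then (2) holds for some $\alpha\to0$. Algorithm 2 is then consistent on the benchmark, and its probability of overcounting tends to zero uniformly over all laws.
- At level $\alpha=1/T$, the threshold is $n\delta\kappa^2\asymp T^{1/(n-1)}\log T$. So $n$ and $\delta$ are no longer interchangeable, as they are in the independent model.

**Remark 1 (Mixing at an unknown rate does not help).** Theorem 3 remains true if validity is required only for segments that are geometrically mixing hidden Markov chains, with no common bound on the rate. See the end of Appendix C.

**Remark 2 (Constant marginals are not enough).** Let $P$ have independent Bernoulli coordinates whose mean moves from $(1-\kappa)/2$ to $(1+\kappa)/2$ after time $\eta$. Let $P'$ be the point mass at the sequence equal to one up to $\eta$ and zero afterwards. All marginals of $Q=(P+\kappa P')/(1+\kappa)$ are Bernoulli$(1/2)$, and $P^{\otimes n}\le(1+\kappa)^nQ^{\otimes n}$. A test of level $\alpha$ over all laws with constant marginals therefore has power at most $\alpha(1+\kappa)^n$ against $P$, however large $T$ is. This argument is in the style of Bahadur and Savage (1956). It shows why we define segments by stationarity.

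### 3.3 Phase transition for ergodic segments

We now drop every quantitative assumption on the noise and on the jumps. A change may leave all one-dimensional marginals unaltered.

**Assumption 2.** The number $K\ge0$ and the stationary ergodic laws $\rho_0,\dots,\rho_K$ do not depend on $T$, and $\rho_{k-1}\ne\rho_k$. For each $T$, the segment $(\eta_k,\eta_{k+1}]$ has length at least $\delta_T$ and is distributed as a stretch of $\rho_k$. The locations and the dependence between segments are arbitrary.

Consider the countable family of functions
$$
(y_1,\dots,y_p)\mapsto\pm\big(\mathbf 1\{y_1\le z_1,\dots,y_p\le z_p\}-\mu\big),\qquad p\ge1,\quad z_1,\dots,z_p,\mu\in\mathbb Q.
$$
List them as $f_1,f_2,\dots$, so that each occurs infinitely often and $f_j$ has at most $j$ arguments. Let $X^{i,j}_t=f_j(Y_{t,i},Y_{t+1,i},\dots)$, with partial sums $S^{i,j}_t$.

**Algorithm 3 (Universal counting).** Set $L_0=\lceil\log T\rceil$, $h_j=\lceil T^{1/n}/j\rceil$ and $J_{j,t}=(t-h_j-2L_0,\ t+h_j+2L_0]$.

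1. For $j\le L_0$, let $\mathcal C_j$ be the set of $h_j$-peaks $t$ of $X^{1,j}$ such that $J_{j,t}\subset(0,T]$ and
$$
2S^{1,j}_t-S^{1,j}_{t-h_j}-S^{1,j}_{t+h_j}\ge h_j/j.\tag{3}
$$
2. Let $\widehat L$ be the largest positive integer $L\le L_0$ satisfying the next inequality, or $0$ if there is none:
$$
\sum_{j\le L}|\mathcal C_j|\,(3L/h_j)^{n-1}\le1/L.\tag{4}
$$
3. Confirm $t$ if, for some $j\le\widehat L$, we have $t\in\mathcal C_j$ and each of $X^{2,j},\dots,X^{n,j}$ has an $h_j$-peak within distance $\widehat L$ of $t$.
4. Scan the confirmed times from left to right, discarding any within distance $2L_0^3$ of the last one kept.

OUTPUT: the kept times $\hat\eta_1<\dots<\hat\eta_{\widehat K}$.

**Theorem 4.** *Fix $n\ge2$, and let Assumption 1 hold.*

*(i) Under Assumption 2 with $\liminf_T\delta_T/T^{1/n}>0$, Algorithm 3 satisfies*
$$
\mathbb P\Big(\widehat K=K\ \text{ and }\ |\hat\eta_k-\eta_k|\le\lceil\log T\rceil^3\text{ for all }k\Big)\to1.
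$$

*(ii) Let $\delta_T\le T/3$ be positive integers with $\liminf_T\delta_T/T^{1/n}=0$. Then no estimator satisfies $\mathbb P(\widehat K=K)\to1$ for all sequences of laws obeying Assumption 2.*

With two series, the critical spacing is therefore exactly of order $\sqrt T$.

### 3.4 Comparisons

**Independent data.** NWBS has localization errors of order $\log(nT)/(n\kappa_k^2)$, and this guarantee requires random intervals of length $O(\delta)$. For fixed $\alpha$, $n\ge2$ and $\delta\ge C_0$, Algorithm 2 has a signal requirement and errors of no larger order. It needs no knowledge of $\delta$ or $\kappa$, and it stays valid under dependence. NWBS, on the other hand, covers $n=1$ and unequal sample sizes. The form $\log(T/\delta)$ of the logarithm is familiar from Verzelen et al. (2023) and Pilliat et al. (2023), and we do not claim it as new. Compared with Hore and Ramdas (2026), our lower confidence bound on $K$ replaces exchangeability by stationarity. Theorem 3 shows that this step requires replicates.

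**Dependent data.** The methods for dependent series cited in Section 1 use one series and restrict its dependence. Work on common breaks in panels, such as Bai (2010), lets the number of series grow. Khaleghi and Ryabko (2016) treat one piecewise ergodic series with known $K$ and spacing proportional to $T$. Theorem 4 shows that a second series makes $K$ estimable and reduces the required spacing to $\sqrt T$.

**Borrowed ideas.** Coincidence between independent detectors is standard evidence in gravitational-wave searches (Wąs et al., 2010). The shift tests of Harris (2020) and Yuan and Shou (2024) test independence of two series when one is stationary. Read in reverse, they test the single hypothesis of stationarity when independence is known, and they are the closest precedent for our validity arguments. Our pruning rule follows Baranowski et al. (2019) and Pilliat et al. (2023). Stopping at the first failure is fixed-sequence testing in a data-driven order (Kropf and Läuter, 2002). Proposing with one sample and stopping with another appears in Algorithm 4 of Madrid Padilla et al.

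To our knowledge, the new contributions are honest inference on many change points under arbitrary stationary dependence with no multiplicity factor in $q$, the matching lower bound, and the $T^{1/n}$ threshold.

### 3.5 Choice of tuning parameters

Algorithm 1 is honest for any weights, which affect only its power. Two choices need no knowledge of the dependence.

**Corollary 1.** *Let Assumption 1 hold with $2\le m\le n$.*

*(a) Run Algorithm 1 once for each dyadic $r$, with $\mathcal R=\{r\}$ and level $\alpha/\log_2(2T)$, and prune all flagged intervals together. This procedure is $\alpha$-honest. Put $R=\lceil(\log_2(2T)/\alpha)^{1/(m-1)}\rceil$. With probability at least $1-\alpha$, the conclusion of Theorem 1 holds for every $k$ and every dyadic $r$ such that*
$$
\max_{j,a}\|\widehat F^a_{r,j}-\mathbb E\widehat F^a_{r,j}\|<\kappa_k/6\qquad\text{and}\qquad\delta_k\ge2(2R+1)r.
$$

*(b) Run Algorithm 1 with all dyadic lengths and $w(r)=r^{-1/2}$. Suppose that, for some unknown integer $\ell\ge1$, coordinates at pairwise distance at least $\ell$ are mutually independent. Put*
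$$
\bar r_k=\max\{1,\ 36\,\ell\log(11mT^2/\alpha)/(g\kappa_k^2)\}.
$$
*With probability at least $1-2\alpha$, every $\eta_k$ with $\delta_k\ge2(2R+1)\bar r_k$ is the only change point in a reported interval of length at most $(2R+1)\bar r_k$.*

Part (a) applies to every law, including those with long memory. For $m=2$ and fixed $\alpha$, it needs segments longer than the scale at which the noise falls below $\kappa_k/6$ by a factor of order $\log T$.

## Appendix A. Main proofs of Theorems 1 and 2

Lemmas 2 to 4 are stated and justified in Appendix B. Independent stationary processes are jointly stationary. Hence Lemma 1 applies on a stationary interval to sequences pooled over a group of series, and to sequences of block averages.

### A.1 Proof of Theorem 1

**Step 1: honesty.** If no $I_{r,j}$ is stationary, there is nothing to prove. Otherwise condition on group 1. Among the stationary $I_{r,j}$, select one with the largest value of $D_{r,j}/w(r)$. This choice depends only on $P$ and group 1. If any stationary interval is flagged, the selected one is flagged.

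For the selected interval, let $(z,\sigma)$ attain $D_{r,j}$. Let $\mu$ be the midpoint of the minimum and the maximum in the definition of $D_{r,j}$. Then $\sigma\widehat F^1_{r,l}(z)-\mu$ is at least $D_{r,j}/2$ on the $R$ blocks before $j$, and at most $-D_{r,j}/2$ on the $R$ blocks after $j$.

If the interval is flagged, then $\|\widehat F^a_{r,l}-\widehat F^1_{r,l}\|\le\hat\tau w(r)<D_{r,j}/2$ for all $a$ and $l$. Thus $j$ is an $R$-step of $l\mapsto\sigma\widehat F^a_{r,l}(z)-\mu$ for each $a=2,\dots,m$. Given group 1, these $m-1$ events are independent, and each has probability at most $1/R$ by Lemma 1. Their intersection has probability at most $R^{-(m-1)}\le\alpha$.

**Step 2: detection.** All groups have the same expectations, so $\hat\tau\le2\omega$. Suppose (1) holds, and choose $j$ with $\eta_k\in B_{r,j}$. The $R$ blocks before $j$ lie in the segment ending at $\eta_k$, and the $R$ blocks after $j$ lie in the next segment. Therefore
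$$
D_{r,j}\ge\kappa_k-2\omega w(r)>4\omega w(r)\ge2\hat\tau w(r).
$$
So $I_{r,j}$ is flagged. It contains $\eta_k$ and has length $(2R+1)r\le\delta_k/2$. When no stationary interval is flagged, every flagged interval contains a change point, and Lemma 3 completes the proof. ∎

### A.2 Proof of Corollary 1

There are at most $\log_2(2T)$ dyadic lengths. Part (a) follows from a union bound over Step 1 above, followed by Step 2 and Lemma 3 for the combined family.

For (b), split each block into its nonempty residue classes modulo $\ell$. Over all groups and lengths there are at most $mT\log_2(2T)\le mT^2$ classes, each consisting of independent observations. Apply Lemma 2 to each class with $x^2=\frac12\log(11mT^2/\alpha)$. With probability at least $1-\alpha$, every block, with class sizes $N_1,N_2,\dots$, satisfies
$$
\|\widehat F^a_{r,j}-\mathbb E\widehat F^a_{r,j}\|\le\frac x{gr}\sum_b\sqrt{N_b}\le x\sqrt{\frac\ell{gr}}.
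$$
Hence $\omega\le x\sqrt{\ell/g}$. The largest power of two not exceeding $\bar r_k$ is greater than $\bar r_k/2\ge36x^2\ell/(g\kappa_k^2)$, so it satisfies (1). ∎

### A.3 Proof of Theorem 2

Write $A=\log(1/\alpha)\ge\log10$. The definitions give
$$
\frac n{4q}\le s\le\frac n2,\qquad s-1\le\frac n{2q},\qquad mg\ge\frac n4,\qquad150r\le h\le601q\epsilon.\tag{5}
$$

**Step 1: honesty.** Condition on the first $s$ series. This fixes the ordered list of windows and their values of $f$, $\epsilon$, $h$ and $I$. If a stationary interval is accepted, then the first stationary interval in the list is accepted. It is enough to bound the probability that this one passes its test.

For fixed $t\in W$, Lemma 1 gives
$$
\mathbb E\,e^{-d_a(t)/\epsilon}\le e^{-h/\epsilon}+\frac1{h+1}\sum_{u\in\mathbb Z}e^{-|u-t|/\epsilon}\le\frac\epsilon h+\frac{1+2\epsilon}h\le\frac1{150q}.
$$
The groups are independent, so Markov's inequality yields
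$$
\mathbb P(\bar d(t)\le2\epsilon)\le\big(e^2/(150q)\big)^m\le(20q)^{-m}.
$$
Choose $\lceil5r/\epsilon\rceil\le6n/s$ points of $W$ so that every point of $W$ is within distance $\epsilon$ of one of them. Since $\bar d$ is 1-Lipschitz, the test is passed with probability at most
$$
p=(6n/s)(20q)^{-m}.
$$

Suppose $m=n-s$. Then $n\le2m$, so $6n/s\le12^m$. Since $(\log q)/q\le1/e$, we also have $q^{s-1}\le q^{n/(2q)}\le e^{m/e}\le1.5^m$. Thus
$$
p\le(18/20)^m\,q^{-m-(s-1)}\le q^{-(n-1)}=\alpha.
$$
Otherwise $m=\lceil A\rceil\ge3$, and $6n/s\le24q\le(3q)^m$. Then $p\le(3/20)^m\le e^{-m}\le\alpha$. This proves (i).

**Step 2: the relevant scales.** Take $C_0=10^8$ and $\Lambda=\log(T/(\delta\alpha))\ge A$. We may assume $\kappa\le1$, since otherwise $K=0$, a case that needs only Step 3.

We first check that $\delta\ge C_0q/3$. If $q\le e$, this follows from $\delta\ge C_0$. If $q>e$, then $n<A+1\le2\Lambda$, and it follows from (2).

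Put $\epsilon_*=\lfloor\delta/(5000q)\rfloor\ge\delta/(10^4q)$. Let $r_*$ be the largest power of two not exceeding $n\epsilon_*/s$. By (5), $r_*\le\delta/1250$, and every $r\le r_*$ has
$$
\epsilon\le\epsilon_*\qquad\text{and}\qquad h<\delta/8.\tag{6}
$$
Also $r_*\ge n\epsilon_*/(2s)\ge\epsilon_*\ge\delta\alpha^5$, because $q\le1/\alpha$ and $10^4\le\alpha^{-4}$. Hence $\log(T/(r_*\alpha))\le6\Lambda$. By (2),
$$
\lambda_{r_*}^2\le\frac{36\Lambda}{n\epsilon_*}\le\frac{36\cdot10^4\,q\Lambda}{n\delta}<\frac{\kappa^2}{144}.
$$
Let $r_k$ be the smallest dyadic $r$ with $12\lambda_r<\kappa_k$. We have shown that $r_k\le r_*$.

**Step 3: the proposals.** Let $\mathcal E$ be the event that $\|\widehat F_{r,j}-\mathbb E\widehat F_{r,j}\|\le\lambda_r$ for all dyadic $r$ and all $j$. By Lemma 2,
$$
\mathbb P(\mathcal E^c)\le11\sum_r(T/r)(r\alpha/T)^6\le12\alpha^6\le\alpha/4.
$$
Work on $\mathcal E$. The union of the three middle blocks of any significant window contains a change point. If $K=0$, nothing is proposed and we are done.

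For each $k$, the window of scale $r_k$ with $\eta_k\in B_{r_k,j}$ is significant, and its length is at most $\delta/2$. By Lemma 3, exactly $K$ windows are kept. The $k$th from the left has scale $r\le r_k$ and contains only the change point $\eta_k$.

Fix this window. Its outer blocks have distribution functions $F_{\eta_k}$ and $F_{\eta_k+1}$. The expectations of $\widehat F_{r,j\pm1}$ are mixtures of these two functions, so significance implies $\kappa_k>8\lambda_r$. The maximum that defines $(z,\sigma)$ is at least $\kappa_k-2\lambda_r$. Treating $f$ as fixed, we obtain
$$
\int f\,dF_{\eta_k}\ge\frac{\kappa_k}2-2\lambda_r\ge\frac{\kappa_k}4,\qquad\int f\,dF_{\eta_k+1}\le-\frac{\kappa_k}4.\tag{7}
$$
Since $r\le\delta$ and $K\le T/\delta$, the inequality $\kappa_k>8\lambda_r$ also gives
$$
\epsilon\ge\frac{rs}n\ge\frac{192\log(K/\alpha)}{n\kappa_k^2}.\tag{8}
$$

We have $|c-\eta_k|\le3r\le h$. By (6), $I$ contains $\eta_k$, and all its points are at distance less than $\delta/2$ from $\eta_k$. The $K$ intervals are therefore disjoint subsets of $(0,T]$.

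If $r_k=1$, then $\epsilon=1$. Otherwise $12\lambda_{r_k/2}\ge\kappa_k$, so $\epsilon\le1+864\log(T/\alpha)/(n\kappa_k^2)$. Since $|I|=6h\le3606q\epsilon$, the stated bound on the length follows.

**Step 4: acceptance and localization.** Condition on the first $s$ series, within $\mathcal E$. Let $t_a$ be the leftmost maximizer of the partial sums of $X^a$ over $[\eta_k-2h,\eta_k+2h]$, and put $\Delta_a=|t_a-\eta_k|$. If $\Delta_a\le h$, then $t_a$ is an $h$-peak in $[c-2h,c+2h]$. Thus $d_a(\eta_k)\le\Delta_a$ in all cases.

By (7) and Lemma 4, $\mathbb P(\Delta_a\ge x)\le2e^{-bx}$ with $b=g\kappa_k^2/8$. Integrating this tail gives $\mathbb E\,e^{b\Delta_a/2}\le3$. The $\Delta_a$ are independent, so with probability at least $1-\alpha/(2K)$,
$$
\bar d(\eta_k)\le\frac2{bm}\Big(m\log3+\log\frac{2K}\alpha\Big)\le\frac{64}{n\kappa_k^2}\cdot3\log\frac K\alpha\le\epsilon.
$$
Here we used $m\le A+1$, (5) and (8). Hence all $K$ intervals are accepted, except with probability at most $\alpha/2$.

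Finally, apply Lemma 4 to all $mg\ge n/4$ series in the groups. It gives
$$
\mathbb P\Big(|\hat\eta_k-\eta_k|\ge\frac{64\log(K/\alpha)}{n\kappa_k^2}\Big)\le\frac{2\alpha^2}{K^2}\le\frac\alpha{4K}.
$$
The total failure probability is at most $\alpha/4+\alpha/2+\alpha/4=\alpha$. ∎

## Appendix B. Auxiliary lemmas and proofs

**Proof of Lemma 1.** If $t<t'\le t+h$ were both $h$-peaks, we would have $S_t\ge S_{t'}>S_t$. So among $h+1$ consecutive times at most one is an $h$-peak. By stationarity, each has the same probability of being one.

If $2\le t'-t\le2R$, then $[t+1,t+R]$ meets $[t'-R,t'-1]$, so $t$ and $t'$ cannot both be $R$-steps. Among $2R+1$ consecutive times there are therefore at most two $R$-steps. The probability is at most $2/(2R+1)<1/R$. ∎

**Lemma 2.** *If $\widehat F$ is the empirical distribution function of $N$ independent real random variables with arbitrary laws, then*
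$$
\mathbb P\big(\sqrt N\,\|\widehat F-\mathbb E\widehat F\|>x\big)\le11e^{-2x^2}\qquad\text{for all }x\ge0.
$$

This is Bretagnolle's extension of the Dvoretzky–Kiefer–Wolfowitz inequality (Shorack and Wellner, 1986, Chapter 25). The constant of Massart (1990) gives a prefactor of at most $4e<11$.

**Lemma 3.** *Prune a family of intervals, each of which contains a change point. At most $K$ are kept. If a member $J$ contains $\eta_k$ and $|J|\le\delta_k/2$, then some kept interval of length at most $|J|$ contains $\eta_k$ and no other change point.*

*Proof.* Disjoint intervals cannot contain the same change point, which gives the first claim. The interval $J$ meets a kept interval $I$ with $|I|\le|J|$, possibly $J$ itself. The union $I\cup J$ is an interval of length less than $\delta_k$, so $\eta_k$ is its only change point. Since $I$ contains a change point, it contains $\eta_k$. ∎

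**Lemma 4.** *For $i\le N$ and $t$ in a finite interval, let $Z_{t,i}$ be independent variables, each taking values in an interval of length one. Suppose their means are at least $\gamma>0$ for $t\le\eta$ and at most $-\gamma$ for $t>\eta$. Let $\hat t$ maximize the partial sums $S_t$ of $\sum_iZ_{t,i}$ over a set that includes $\eta$. Then $\mathbb P(|\hat t-\eta|\ge x)\le2e^{-2N\gamma^2x}$ for all $x\ge0$.*

*Proof.* For $t>\eta$, Hoeffding's lemma gives $\mathbb E\,e^{4\gamma Z_{t,i}}\le e^{-2\gamma^2}$. Hence
$$
M_v=\exp\{4\gamma(S_{\eta+v}-S_\eta)+2N\gamma^2v\}
$$
is a nonnegative supermartingale with $M_0=1$. If $\hat t\ge\eta+x$, then $\max_vM_v\ge e^{2N\gamma^2x}$. By Ville's inequality, this has probability at most $e^{-2N\gamma^2x}$. The left side is treated by reversing time. ∎

## Appendix C. Proofs of Section 3.2

Let $F$ and $G$ be the Bernoulli laws with means $(1-\kappa)/2$ and $(1+\kappa)/2$. Their KS distance is $\kappa$. For $\kappa\le1/2$,
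$$
\chi^2(F\|G)=\chi^2(G\|F)=4\kappa^2/(1-\kappa^2)\le6\kappa^2.
$$
Fix an integer $d\ge1$ and $M$ disjoint intervals, called cells, with lengths between $3d$ and $6d$. On a cell, let $\nu_u$ be the product law whose first $u$ coordinates have law $F$ and whose other coordinates have law $G$.

We consider laws $P$ under which the cells and the coordinates outside them are mutually independent. The outside coordinates have fixed laws. Call $P$ an *alternative* if each cell has a law $\nu_u$ with $d<u\le2d$, where $u$ may depend on the cell. Call $P$ a *null* if it is obtained from an alternative by giving one cell a stationary law.

**Lemma 5.** *Suppose an event $E$ has probability at most $\alpha$ under every alternative and at least $1-\alpha$ under every null. Then $n\ge2$ and*
$$
1536\,nd\kappa^2\ge q\log(1+0.16M/\alpha).
$$

*Proof.* **Step 1: a reduction.** On cell $l$, let $\Pi_l=d^{-1}\sum_{d<u\le2d}\nu_u^{\otimes n}$. Let $\mathbb P_0$ be the product of these laws and the laws of the outside coordinates. It is a mixture of the sample laws of alternatives, so $\mathbb P_0(E)\le\alpha$.

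Suppose that $Q_l$ is a stationary law on cell $l$ and that $\widetilde\Pi_l$ is a probability measure with
$$
Q_l^{\otimes n}\ge\gamma\,\widetilde\Pi_l.\tag{9}
$$
Let $\mathbb P_l$ be $\mathbb P_0$ with the factor $\Pi_l$ replaced by $\widetilde\Pi_l$. Replacing this factor by $Q_l^{\otimes n}$ instead gives a mixture of the sample laws of nulls. Therefore
$$
\gamma\,\mathbb P_l(E^c)\le\alpha.\tag{10}
$$

**Step 2: a stationary imitation of a change.** Repeat periodically the pattern of $3d$ copies of $F$ followed by $5d$ copies of $G$. Shift it by a uniform random phase, and draw the coordinates independently given the phase. This process is stationary. Let $Q_l$ be its law on cell $l$. The cell has length at most $6d$, so
$$
Q_l\ge\frac1{8d}\sum_{d<u\le3d}\nu_u.
$$
For an integer $0\le b\le d$, let $\widetilde\Pi_l$ be the uniform mixture of
$$
\nu_u\otimes\nu_{u+v_2}\otimes\dots\otimes\nu_{u+v_n},\qquad d<u\le2d,\quad0\le v_2,\dots,v_n\le b.
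$$
The $d(b+1)^{n-1}$ index vectors $(u,u+v_2,\dots,u+v_n)$ are distinct. Hence (9) holds with
$$
\gamma=\frac18\Big(\frac{b+1}{8d}\Big)^{n-1}.
$$
If $n=1$, then $\widetilde\Pi_l=\Pi_l$ and $\gamma=1/8$. Now (10) gives $1-\alpha\le8\alpha$, which is false for $\alpha\le1/10$. Thus $n\ge2$.

If $q\ge128$, take $b=\lfloor128d/q\rfloor$. Then $\gamma\ge16^{n-1}\alpha/8\ge2\alpha$. Each component of $\widetilde\Pi_l$ differs from the corresponding $\nu_u^{\otimes n}$ in at most $nb$ factors.

If $q<128$, take instead $Q_l=\nu_0$, $\widetilde\Pi_l=\nu_0^{\otimes n}$ and $\gamma=1$. This law differs from each $\nu_u^{\otimes n}$ in at most $2nd$ factors.

In both cases $\gamma\ge2\alpha$, and at most $256nd/q$ factors differ. By joint convexity of the $\chi^2$ divergence,
$$
\chi^2(\widetilde\Pi_l\|\Pi_l)\le V:=\exp(1536\,nd\kappa^2/q)-1.
$$

**Step 3: hiding the altered cell.** Put $\overline{\mathbb P}=M^{-1}\sum_{l=1}^M\mathbb P_l$. By (10), $\overline{\mathbb P}(E)\ge1/2$. Under $\mathbb P_0$, the likelihood ratios $d\mathbb P_l/d\mathbb P_0$ are independent, with mean one and variance at most $V$. Thus $\chi^2(\overline{\mathbb P}\|\mathbb P_0)\le V/M$. By the Cauchy–Schwarz inequality,
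$$
0.4\le\overline{\mathbb P}(E)-\mathbb P_0(E)\le\sqrt{\alpha V/M}.
$$
So $V\ge0.16M/\alpha$, which is the claim. Adjoining an independent random seed changes none of these steps. ∎

**Proof of Theorem 3.** (i) Take $d=\delta$, and partition $(0,T]$ into $M=\lfloor T/(3\delta)\rfloor\ge T/(6\delta)$ cells. Every alternative belongs to $\mathcal P(\kappa,\delta)$ and has $K(P)=2M-1$. Every null has $K(P)\le2M-2$. Lemma 5 therefore applies to $E=\{\widehat K\le2M-2\}$. With $y=T/(\delta\alpha)$,
$$
1+0.16M/\alpha\ge1+y/38\ge(1+y)^{1/38}.
$$
This proves (i) with $c_0=10^{-5}$.

(ii) Take the single cell $(\delta,\delta+3d]$, with law $F$ before it and law $G$ after it. Each alternative belongs to $\mathcal P(\kappa,\delta)$ and has one change point. An interval of length at most $d$ containing that point lies inside the cell. Under a null, every interval inside the cell is stationary. Apply Lemma 5 to the event that no reported interval lies inside the cell, and use $1+0.16/\alpha\ge\alpha^{-0.16}$. ∎

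**Proof of Remark 1.** The only stationary laws used above are i.i.d. laws and the periodic law of Step 2. In the periodic process, redraw the phase uniformly at each time with probability $\theta>0$. The result is a stationary, geometrically mixing hidden Markov chain. As $\theta\to0$, its law on the cell tends to $Q_l$ in total variation, so (10) persists in the limit. ∎

## Appendix D. Proof of Theorem 4

### D.1 Proof of part (i)

**Step 1: $\widehat L\to\infty$ in probability.** Fix $j$ and write $h=h_j$. Under a segment law $\rho_k$, let $S_t$ be the partial sums of the sequence $X_t$ defined by $f_j$, with $S_0=0$. The ergodic theorem, applied forward and backward in time, gives
$$
\max_{|t|\le2h}|S_t-t\,\mathbb EX_0|/h\to0\qquad\text{almost surely}.
$$
The linear term cancels in (3). So the probability that (3) holds for some $t\in[0,h]$ tends to zero. At most one such $t$ is an $h$-peak. By stationarity, a given time is an $h$-peak satisfying (3) with probability $o(1/h)$.

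This bound applies to every $t$ for which $J_{j,t}$ lies inside one segment. All other eligible $t$ are within distance $h+2L_0$ of a change point. Peaks are more than $h$ apart, so these times contribute $O(K)$ elements to $\mathcal C_j$. Since $n\ge2$, we have $T/h\to\infty$, and therefore $\mathbb E|\mathcal C_j|=o(T/h)$.

As $T/h^n\le j^n$, it follows that $|\mathcal C_j|h_j^{1-n}\to0$ in probability. Each fixed $L$ thus satisfies (4) with probability tending to one.

**Step 2: confirmed times are near change points.** First consider pairs $(j,t)$ for which $J_{j,t}$ lies inside one segment. Condition on series 1, which determines $\widehat L$ and the sets $\mathcal C_j$. If $\widehat L=0$, nothing is confirmed. Otherwise, by Lemma 1 and (4), some such pair leads to a confirmation with probability at most
$$
\sum_{j\le\widehat L}|\mathcal C_j|\Big(\frac{2\widehat L+1}{h_j}\Big)^{n-1}\le\frac1{\widehat L}.
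$$
By Step 1, the unconditional probability tends to zero.

For any other pair, the distance $d$ from $t$ to the nearest change point is less than $h_j+2L_0$. Suppose $d\ge L_0^3$, and put $h'=d-2L_0$. For large $T$ we have $d/2\le h'<h_j$, so every $h_j$-peak is an $h'$-peak. A confirmation then requires an $h'$-peak at $t$ in series 1, and one within distance $L_0$ of $t$ in each other series.

These events involve only $(t-d,t+d]$, which is stationary. By Lemma 1, their joint probability is at most $(2/d)(6L_0/d)^{n-1}$. There are at most $L_0$ values of $j$, and at most $2K$ values of $t$ for each $d$. The total probability is
$$
O\Big(L_0^n\sum_{d\ge L_0^3}d^{-n}\Big)=O(L_0^{3-2n})\to0.
$$
Hence, with probability tending to one, every confirmed time is within distance $L_0^3$ of a change point.

**Step 3: every change point is found.** Fix $k$ and write $\eta=\eta_k$. Finite-dimensional distribution functions at rational points determine the law of a process. So some function $f$ in our family has mean at least $\theta$ under $\rho_{k-1}$ and at most $-\theta$ under $\rho_k$, for some $\theta>0$. Choose $j$ with
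$$
f_j=f,\qquad1/j<\theta,\qquad2/j<\liminf_T\delta_T/T^{1/n}.
$$

Let $0<v\le\delta_T-j$. The increment $S^{i,j}_{\eta+v}-S^{i,j}_\eta$ involves only the segment after $\eta$. The increment $S^{i,j}_\eta-S^{i,j}_{\eta-v}$ differs by at most $2j\sup|f|$ from $S^{i,j}_{\eta-j}-S^{i,j}_{\eta-j-v}$, which involves only the segment before $\eta$.

Apply the ergodic theorem to each side separately. For every $\beta>0$ there is a $v_0$, independent of $T$, such that with probability at least $1-\beta$,
$$
S^{i,j}_{\eta+v}\le S^{i,j}_\eta-\tfrac34\theta|v|\qquad\text{for all }i\le n\text{ and }v_0\le|v|\le\delta_T-j.
$$
On this event, let $t_i$ be the leftmost maximizer of $S^{i,j}_t$ over $|t-\eta|\le\delta_T-j$. Then $|t_i-\eta|<v_0$. For large $T$, each $t_i$ is an $h_j$-peak and $J_{j,t_1}\subset(0,T]$. The left side of (3) at $t_1$ is then at least $\frac32\theta(h_j-v_0)\ge h_j/j$.

So $t_1\in\mathcal C_j$, and $t_1$ is confirmed whenever $\widehat L\ge\max\{j,2v_0\}$. By Step 1, and because $\beta$ is arbitrary, with probability tending to one each change point has a confirmed time within distance $L_0^3$.

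Since $\delta_T>4L_0^3$ for large $T$, the final scan keeps exactly one time near each change point. ∎

### D.2 Proof of part (ii)

Choose $T_1<T_2<\cdots$ such that $d_k:=\delta_{T_k}\le8^{-k}T_k^{1/n}$. Put $p_k=4^{-k}/d_k$, so that $T_kp_k^n\ge2^{kn}$. Let $\xi^k_u$, for $k\ge1$ and $u\in\mathbb Z$, be independent Bernoulli$(p_k)$ variables. Define
$$
Y_t=\max\{\xi^k_u:\ k\ge1,\ u<t\le u+d_k\}.
$$
This process is a shift-equivariant function of an i.i.d. sequence, so its law $\rho$ is stationary and ergodic. Also $\mathbb P(Y_t=1)\le\sum_kp_kd_k=1/3$. Thus $\rho$ differs from the law $\rho'$ of the constant sequence of ones.

Generate $n$ independent copies, and take $T=T_k$. For $d_k\le u\le T_k-2d_k$, condition on the event that $\xi^k_u=1$ in all $n$ copies. The copies remain independent and identically distributed. Their coordinates in $(u,u+d_k]$ become one, and their other coordinates do not depend on $\xi^k_u$. The resulting law $\mathbb P_{k,u}$ therefore has three segments, with laws $\rho,\rho',\rho$ and lengths at least $d_k$.

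There are $N\ge T_k/2$ admissible values of $u$. Let $Z\sim\mathrm{Bin}(N,p_k^n)$ count those at which $\xi^k_u=1$ in every copy. On the space of the $\xi$ variables, the uniform mixture of the conditioned laws has likelihood ratio $Z/\mathbb EZ$ with respect to the unconditioned law. The variance of this ratio is at most $1/(Np_k^n)\to0$. Hence every estimator satisfies
$$
\min_u\mathbb P_{k,u}(\widehat K=2)\le\mathbb P_\rho(\widehat K=2)+o(1).
$$
If the estimator is consistent under $\rho$, where $K=0$, the right side tends to zero. It is then inconsistent for $K=2$ with segment laws $\rho,\rho',\rho$, when the minimizing $u$ is used at each $T_k$ and any admissible locations are used at the other sample sizes. ∎

## References

Anastasiou, A. and Fryzlewicz, P. (2025). Non-parametric multiple change-point detection. arXiv:2504.21379.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

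Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* 157.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *J. R. Stat. Soc. B* 81.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* 74.

Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. *Scand. J. Statist.* 47.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76.

Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* 119.

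Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Hore, R. and Ramdas, A. (2026). Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Khaleghi, A. and Ryabko, D. (2016). Nonparametric multiple change point estimation in highly dependent time series. *Theoret. Comput. Sci.* 620.

Kropf, S. and Läuter, J. (2002). Multiple tests for different sets of variables using a data-driven ordering of hypotheses, with an application to gene expression data. *Biom. J.* 44.

Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2019). Optimal nonparametric change point detection and localization. arXiv:1905.10019.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17.

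Ryabko, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* 23.

Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* 41.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Wąs, M. et al. (2010). On the background estimation by time slides in a network of gravitational wave detectors. *Class. Quantum Grav.* 27.

Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. *PLoS Biol.* 22.

Zhao, Z., Jiang, F. and Shao, X. (2022). Segmenting time series via self-normalisation. *J. R. Stat. Soc. B* 84.
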